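# THE PRICE OF MONOTONICITY IN BRANCH-AND-BOUND SEARCH

Claude

*Autonomous unpublished manuscript*

**Abstract** A search function is called monotone if tightening the lower bounding function never increases the number of decomposed partial problems. Search orders fixed in advance are monotone, but best-bound search is not when a single optimal solution is sought. We determine how efficient a monotone search function can be in that case. The branching structure is fixed, there is no dominance test, and each solution updates the incumbent as soon as it is found. The search function is an arbitrary rule based on the bounds and solution values seen so far. On the complete binary tree of depth $n$, an exact lower bounding function permits a solution with $n+1$ decompositions. We prove that every deterministic monotone search function nevertheless decomposes all $2^{n+1}-1$ nodes on some instance with exact bounds. If tightening may increase the count by a fixed factor greater than one, the best worst-case count under exact bounds is $2^{n/2}$ up to a factor $O(n)$. For randomized search functions that are monotone for every outcome of their random choices, the best worst-case expected count is $2^{\Theta(\sqrt n)}$.

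## 1. Introduction

A lower bounding function $g$ has two uses in a branch-and-bound algorithm. It terminates partial problems, and it suggests which partial problem to examine next. The second use can cause an *anomaly*, in which a tighter $g$ leads to more work.

Ibaraki [7], extending Kohler and Steiglitz [8], studied when anomalies are excluded. In the absence of a dominance test, a heuristic search function whose priorities do not depend on $g$ has no anomaly [7, Theorem 3.3]. Best-bound search has none if all optimal solutions are sought, but it can have one if a single optimal solution is sought [7, Theorems 4.3 and 4.4]. The cause is the set of nodes whose bounds equal the optimal value. Such nodes are common when the objective is integral and the bounds are rounded up.

The same issue arises for the algorithm A* [5, 3]. Holte [6] showed that more accurate heuristics can cause more expansions, Asai and Fukunaga [1] studied the effect of tie breaking, and Torralba [14] examined optimal efficiency under dominance pruning. In integer programming, Shah, Dey and Molinaro [11] proved that every rule that branches only on fractional variables is non-monotone, and that one cut can enlarge a strong branching tree exponentially (see also [2]). They asked whether a good, efficient and monotone branching rule exists.

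We consider the corresponding question for search functions, with the branching held fixed. The anomalies of search known to us concern particular strategies. They leave open the possibility of a strategy that is monotone and still follows a good bound to the optimum. We rule this out in the model of Section 2, where a single optimal solution is sought, solutions are used as soon as they are found, and the search function learns about the instance only through bounds and solution values.

Efficiency is measured in the most favorable case, in which every bound is exact. Let $W$ be the worst-case number of decompositions in that case, on the complete binary tree with $N=2^n$ bottom nodes. Without a monotonicity requirement, $W=n+1$ is attainable.

In Section 3 we show that every deterministic monotone search function has $W=2N-1$, the cost of complete enumeration. If an increase of $\Delta$ nodes is tolerated, the optimal $W$ is $N/(\Delta+1)$ up to a logarithmic factor. In Section 4 we allow the count to grow from $x$ to $\alpha x^c$, for fixed $\alpha>1$ and $c\ge1$. The optimal $W$ is then $N^{1/(c+1)}$ up to a factor $O(n)$.

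In Section 5 we show that a random choice among monotone search functions does much better, although it cannot make $W$ polynomial. The optimal expected count is $2^{\Theta(\sqrt n)}$. It is attained by a heuristic search function in the sense of [7] with suitably correlated random priorities.

## 2. Branch-and-Bound Algorithms and Monotone Search

Let $\mathscr B$ be a finite rooted tree with root $P_0$ and node set $\mathscr P$. Each node counts as its own ancestor and descendant. Nodes without sons are called *bottom nodes*, and $N$ denotes their number. A bottom node represents a partial problem that is solved by one more decomposition. The complete binary tree whose bottom nodes have depth $n\ge1$ is denoted by $\mathscr B_n$.

An *instance* is a pair $(f,g)$ of real-valued functions on $\mathscr P$. The *optimal value* $f$ is arbitrary on bottom nodes, and $f(P)$ is the minimum of $f$ over the bottom descendants of $P$. The *lower bounding function* $g$ is nondecreasing along arcs and satisfies $g\le f$. It suffices to check the last inequality on bottom nodes. We call $g$ *exact* if $g=f$.

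The algorithm maintains a set of *active* nodes and an *incumbent value* $z$.

**A1 (Initialize):** Generate $P_0$, make it active, and let $z\leftarrow\infty$.

**A2 (Search):** Halt if no node is active. Otherwise select an active node $P$ and remove it from the active set.

**A3 (Test):** If $g(P)\ge z$, then $P$ is *terminated*. Otherwise $P$ is *decomposed*, and its sons, if any, are generated and become active.

**A4 (Improve):** If $P$ is a bottom node, observe $f(P)$ and let $z\leftarrow\min\{z,f(P)\}$. Return to A2.

A *search function* $s$ is any deterministic rule for the selection in A2. It may use the tree, the history of the run, the $g$-values of all generated nodes, and the $f$-values observed in A4. Its time and memory are unrestricted. Runs on two instances therefore coincide as long as these observations coincide.

Let $T(f,g)$ be the number of decomposed nodes, and put
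$$W(s)=\max_f T(f,f).$$
On $\mathscr B_n$, best-bound search with ties broken in favor of deeper nodes has $W=n+1$.

For a nondecreasing function $\psi$, we call $s$ *$\psi$-monotone* if
$$T(f,g_1)\le\psi\bigl(T(f,g_2)\bigr)$$
for all instances $(f,g_1)$ and $(f,g_2)$ with $g_1\ge g_2$. If $\psi(x)=x$, we call $s$ *monotone*.

**Remark.** To obtain the setting of [7], attach one leaf below each bottom node. Then $T$ is the count of [7] when no upper bounding function is used and leaves are tested as soon as they are generated. Some assumption of this kind is needed. If generated solutions may be left unused, best-bound search with a fixed preorder tie-breaking rule is monotone, because it decomposes exactly the nodes that precede the first optimal leaf in the order (bound, preorder).

No restriction on the search function is needed, however, if the algorithm of [7] is given an upper bounding function equal to $f$ on bottom nodes and to $\infty$ above them. That function enforces A4. The resulting count $T'$ omits only some bottom nodes, so $T'\le T\le2T'+1$ on $\mathscr B_n$. Hence the lower bounds of Theorems 4.3 and 5.1 also hold for $T'$, up to constant factors.

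The following lemma is an explicit form of a special case of [7, Theorem 3.3]. Assign distinct numbers $X_Q$ to the bottom nodes $Q$. Let $h(P)$ be the least $X_Q$ below $P$, and let $s_h$ select the active node with least $h$. Depth-first search from left to right is an example.

**Lemma 2.1.** Let $z(P)$ be the minimum of the initial incumbent value and all $f(Q)$ with $X_Q<h(P)$. Then $s_h$ decomposes $P$ if and only if $g(P)<z(P)$. In particular, $s_h$ is monotone.

**Proof.** Since $h$ is nondecreasing along arcs, nodes are selected in nondecreasing order of $h$. Suppose that $P$ is being selected. Each bottom node selected earlier has $X_Q<h(P)$. Conversely, a bottom node with $X_Q<h(P)$ has no active ancestor. It has therefore been selected or has a terminated ancestor, and in both cases $z\le f(Q)$. Thus $z=z(P)$ when $P$ is tested.

Finally, if $g(P)<z(P)$, every ancestor $P'$ satisfies $g(P')\le g(P)<z(P)\le z(P')$. So $P$ is generated and decomposed. □

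## 3. Power of Monotone Search Functions

Let $\Delta\ge0$ be an integer, put $k=\Delta+1$, and let $s$ be $(x+\Delta)$-monotone on an arbitrary tree. We construct a hard instance by assigning values to the bottom nodes from worst to best.

Suppose that disjoint sets $L_1,\dots,L_j$ of bottom nodes have been chosen, where $j\ge0$, and that the set $U_j$ of remaining bottom nodes is nonempty. A node is *open* if it has a descendant in $U_j$, and *closed* otherwise. Let $\mathscr F_j$ be the nonempty family of instances satisfying

(a) $f=-i$ on $L_i$ for $i\le j$,

(b) $g=f$ on closed nodes,

(c) $g<-j$ on open nodes.

In a run on such an instance, $z\ge-j$ until a node of $U_j$ is selected. Hence some node of $U_j$ is selected, and the first one is decomposed. Let $w_j$ be the minimum, over $\mathscr F_j$, of the number of closed nodes decomposed before that selection. We have $w_0=0$.

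For $L\subset U_j$, let $\nu(L)$ be the number of open nodes that become closed if $L_{j+1}=L$. We call these nodes *newly closed*. Note that $\nu(L)\ge|L|$ and $\mathscr F_{j+1}\subset\mathscr F_j$.

**Lemma 3.1.** If $|U_j|>k$, a $k$-element set $L_{j+1}\subset U_j$ can be chosen so that $w_{j+1}\ge w_j+1$. If $\Delta=0$, it can be chosen so that $w_{j+1}\ge w_j+\nu(L_{j+1})$.

**Proof.** The words open and closed refer to stage $j$ throughout. Call a $k$-element set $L\subset U_j$ *avoidable* if, for $L_{j+1}=L$, some instance $(f^L,g^L)\in\mathscr F_{j+1}$ has the following two properties.

(i) The first selected node of $U_j$, denoted by $\pi(L)$, is not in $L$.

(ii) Fewer than $w_j+\nu(L)-\Delta$ closed or newly closed nodes are decomposed before $\pi(L)$ is selected.

Suppose first that some $L$ is not avoidable, and take $L_{j+1}=L$. Consider an instance of $\mathscr F_{j+1}$, and let $Q$ be the first selected node of $U_j$. If $Q\notin L$, the failure of (ii) gives both required bounds. If $Q\in L$, then at least $w_j$ closed nodes, as well as all ancestors of $Q$, are decomposed before any node of $U_{j+1}$ is selected. These ancestors include the newly closed node $Q$. When $\Delta=0$ we have $L=\{Q\}$, and they include every newly closed node. The lemma follows in this case.

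It remains to derive a contradiction from the assumption that every $L$ is avoidable. Choose an inclusion-minimal set $C\subset U_j$ such that $|C|>k$ and $\pi(L)\in C$ for all $k$-element sets $L\subset C$. Such a set exists because $U_j$ has both properties. Put
$$C'=\{\pi(L)\mid L\subset C,\ |L|=k\}.$$
If $|C'|\le k$, some $k$-element set $L$ satisfies $C'\subset L\subset C$. Then $\pi(L)\in L$, contrary to (i). Thus $|C'|>k$, and $C'$ has both properties required of $C$. By minimality,
$$C'=C.\tag{3.1}$$

Let $v=-j-1$, and let $g^*$ be the pointwise maximum of $g^L$ over the $k$-element sets $L\subset C$. This function is nondecreasing along arcs. It has the values prescribed by (a) and (b) on closed nodes, and it is at most $v$ on open nodes. Moreover, $g^*<v$ on $U_j\setminus C$.

Define $f^\circ$ by (a) and by $f^\circ=0$ on $U_j$. In the run on $(f^\circ,g^*)$ we always have $z>v$, so every open node is decomposed. Let $Q$ be the last node of $C$ selected in this run. By (3.1), $Q=\pi(L)$ for some $L\subset C$. Obtain $f^*$ from $f^\circ$ by changing the value of $Q$ to $v$. Both $(f^*,g^*)$ and $(f^*,g^L)$ are instances, and $g^*\ge g^L$. Let $\omega$ be the number of open nodes.

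The run on $(f^*,g^*)$ agrees with the run on $(f^\circ,g^*)$ through the decomposition of $Q$, so it decomposes all of $C$. It also decomposes all of $U_j\setminus C$, because the bounds of these nodes and their ancestors are below the optimal value $v$. It therefore decomposes every open node. Since $(f^*,g^*)\in\mathscr F_j$,
$$T(f^*,g^*)\ge\omega+w_j.$$

The run on $(f^*,g^L)$ agrees with the run on $(f^L,g^L)$ until $Q$ is selected. Afterwards $z=v$, so no further closed or newly closed node is decomposed. By (ii),
$$T(f^*,g^L)<\bigl(\omega-\nu(L)\bigr)+\bigl(w_j+\nu(L)-\Delta\bigr)=\omega+w_j-\Delta.$$
These two inequalities contradict $(x+\Delta)$-monotonicity. □

**Theorem 3.2.** On any tree, every $(x+\Delta)$-monotone search function $s$ satisfies $W(s)\ge N/(\Delta+1)$. If $s$ is monotone, then
$$W(s)=|\mathscr P|,$$
and this is attained by an instance whose bottom nodes have distinct values.

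**Proof.** Apply Lemma 3.1 until $1\le|U_j|\le k$, so that $j+1=\lceil N/k\rceil$. Give $U_j$ the value $-j-1$. The resulting exact instance belongs to $\mathscr F_j$, and hence $T(f,f)\ge w_j+1\ge j+1$.

If $\Delta=0$, the second assertion of the lemma shows inductively that $w_j$ is the number of closed nodes. The open nodes are the ancestors of the single node of $U_j$, and they are decomposed as well. □

Thus no deterministic monotone search function has a better worst case under exact bounds than a fixed order. The next theorem shows that the dependence on $\Delta$ is correct up to a factor $O(\log(\Delta+2))$ for $\Delta\le N$.

**Theorem 3.3.** For each integer $b$ with $0\le b\le n$, there is an $(x+2^{b+1}-2)$-monotone search function $s_b$ on $\mathscr B_n$ with
$$W(s_b)\le(b+2)N/2^b.$$
It decomposes at least $N/2^b$ nodes on every instance.

**Proof.** The function $s_b$ first decomposes the $N/2^b-1$ nodes of depth less than $n-b$. The subtrees rooted at depth $n-b$ are called *blocks*. They are processed from left to right, each being finished before the next is begun. The incumbent value $z_i$ at the start of block $i$ is the minimum of $f$ over the earlier blocks, so it does not depend on $g$. Since $z_1=\infty$, the root of the first block is decomposed. This proves the last assertion.

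Let $R$ be the root of block $i$. Call the block *clean* if one of the following holds.

(A) $g(R)\ge z_i$.

(B) There is a bottom node $Q$ of the block with $f(Q)<z_i$ such that every son leaving the path from $R$ to $Q$ on the left has $g>f(Q)$, and every son leaving it on the right has $g\ge f(Q)$.

A clean block stays clean when $g$ is tightened. If $g=f$, every block is clean, as is seen by taking $Q$ to be its leftmost optimal bottom node.

If all earlier blocks are clean, $s_b$ begins the block with a *descent*. Starting at $R$, it repeatedly selects the son with the smaller bound, preferring the left son in a tie, until it selects a bottom node or terminates a node. It then finishes the block depth-first from left to right. In case (B) the descent ends at $Q$, and all other active nodes of the block are then terminated. Consequently $s_b$ can tell from its observations whether the block is clean. After the first block that is not clean, all later blocks are searched depth-first from left to right, without a descent.

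With a descent, a clean block costs no decomposition in case (A) and $b+1$ decompositions in case (B). This gives the bound on $W(s_b)$. Under any other lower bounding function the block costs at least as much, because in case (B) an improving bottom node must be reached.

Now let $g_1\ge g_2$. If every block is clean under $g_1$, then $T(f,g_1)\le T(f,g_2)$. Otherwise let block $i$ be the first that is not clean under $g_1$. The earlier blocks cost no more under $g_1$ than under $g_2$. Block $i$ is not clean under $g_2$ either. Hence both runs search all later blocks depth-first, and by Lemma 2.1 these blocks cost no more under $g_1$. Block $i$ itself costs at most $2^{b+1}-1$ under $g_1$. It costs at least $1$ under $g_2$, since (A) fails. □

## 4. Power of Search Functions with Polynomially Bounded Anomalies

The anomalies used in Section 3 may be small relative to the total work. We now show that a search function with small $W$ must also have anomalies that turn a short run into a long one. From here on the tree is $\mathscr B_n$.

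Let $s$ be $\psi$-monotone, and fix a positive integer $t$. Give each bottom node $Q$ a positive integer *label* $\lambda(Q)$, and put $f(Q)=-\lambda(Q)$. The $j$-th *probe instance* $(f_j,g_j)$ is defined, for nodes $P$ and bottom nodes $Q$, by
$$g_j(P)=\max\{f(P),-j\},\qquad
f_j(Q)=\begin{cases}f(Q)&\text{if }\lambda(Q)<j,\\0&\text{if }\lambda(Q)\ge j.\end{cases}$$
It does not distinguish among labels that are at least $j$. Let $S_j$ be the set of bottom nodes with label at least $j$ that occur among the first $\lfloor\psi(2t)\rfloor$ nodes decomposed in the run on $(f_j,g_j)$.

**Lemma 4.1.** Suppose that $T(f,f)\le t$, and let $m$ be the largest label. For each $j\le m$, the first bottom node with label at least $j$ selected in the run on $(f,f)$ belongs to $S_j$. Consequently, if every node of $S_j$ has label $j$ for all $j\le m$, then $T(f,f)\ge m$.

**Proof.** Let $Q$ be this first node. It exists because the algorithm finds the optimum, and it is decomposed because $z>-j$ when it is selected. Let $\mathscr N$ be the set of nodes generated by then. At most $t-1$ decompositions precede that of $Q$, so $|\mathscr N|\le2t-1$.

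Obtain $f'$ from $f_j$ by changing the value of $Q$ to $-j$. Let $g'=f$ on $\mathscr N$ and $g'=g_j$ elsewhere. Since $\mathscr N$ is closed under ancestors and $f\le g_j$, the function $g'$ is nondecreasing along arcs. Also $g'\le g_j\le f'$.

The run on $(f',g')$ agrees with the run on $(f,f)$ until $Q$ is selected. Afterwards $z=-j$, and no node outside $\mathscr N$ is decomposed. Hence $T(f',g')\le2t$, and therefore
$$T(f',g_j)\le\psi(2t).$$
The run on $(f',g_j)$ must decompose $Q$, its only optimal bottom node. Up to that point it agrees with the run on $(f_j,g_j)$. Thus $Q\in S_j$.

Under the last hypothesis of the lemma, the nodes $Q$ obtained for $j=1,\dots,m$ have different labels. They are therefore $m$ distinct decomposed nodes. □

**Theorem 4.2.** Every $\psi$-monotone search function $s$ on $\mathscr B_n$ satisfies
$$W(s)\,\psi\bigl(2W(s)\bigr)\ge N.$$
In particular, for every search function $s$ there are instances $(f,g_1)$ and $(f,g_2)$ with
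$$g_1\ge g_2,\qquad T(f,g_2)\le2W(s),\qquad T(f,g_1)\ge N/W(s).$$

**Proof.** Put $t=W(s)$ and assign labels in increasing order. Suppose that the labels below $j$ have been assigned and that some bottom nodes remain. The $j$-th probe instance, and hence $S_j$, is the same for every completion by labels at least $j$. Lemma 4.1, applied to any completion, shows that $S_j$ is nonempty. Assign the label $j$ to exactly the nodes of $S_j$.

Each label is used at most $\psi(2t)$ times, so the largest label $m$ is at least $N/\psi(2t)$. Lemma 4.1 gives $t\ge m$, which is the first assertion.

For the second, let $\psi(x)$ be the largest value of $T(f,g_1)$ over all pairs with $g_1\ge g_2$ and $T(f,g_2)\le x$, or $0$ if there is no such pair. □

For example, every search function that goes straight to the optimum under exact bounds has an anomaly in which the count rises from at most $2n+2$ to at least $2^n/(n+1)$.

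**Theorem 4.3.** Fix $\alpha>1$ and $c\ge1$. The least value of $W(s)$ over the $\alpha x^c$-monotone search functions on $\mathscr B_n$ is at least $\frac12(N/\alpha)^{1/(c+1)}$ and at most $O\bigl(nN^{1/(c+1)}\bigr)$.

**Proof.** The lower bound follows from Theorem 4.2. For the upper bound, let $b$ be the largest integer with $2^{b(c+1)}\le(\alpha-1)N^c/2$. For large $n$ we have $0\le b\le n$. Under the search function $s_b$ of Theorem 3.3, every count $x=T(f,g_2)$ is at least $N/2^b$. Hence $(\alpha-1)x^c\ge2^{b+1}$, and $g_1\ge g_2$ implies
$$T(f,g_1)\le x+2^{b+1}\le\alpha x^c.$$
Since $2^b=\Theta(N^{c/(c+1)})$, Theorem 3.3 gives the stated bound on $W(s_b)$. □

## 5. Power of Randomized Search Functions

A *randomized search function* is a probability distribution on search functions. We call it $\psi$-monotone if every realization is $\psi$-monotone, that is, if the guarantee holds whenever the two runs use the same random seed. We put $W=\max_f\mathrm E\,T(f,f)$.

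The lower bound uses the averaging principle of Yao [15]. It also uses the device of hiding one subtree among many siblings, familiar from Stockmeyer's lower bound for estimating tree sizes [12].

**Theorem 5.1.** Fix $\alpha\ge1$ and $c\ge1$. Every randomized $\alpha x^c$-monotone search function on $\mathscr B_n$ has
$$W=\Omega\bigl(2^{\sqrt{n/(c+1)}}\bigr).$$
In particular, every randomized monotone search function has $W=\Omega(2^{\sqrt{n/2}})$.

**Proof.** Write $\psi(x)=\alpha x^c$. For large $n$, let $r$ be the largest integer such that $rk\le n$, where $k=\lceil(c+1)(r+1)+\log_2\alpha\rceil$. Put $m=2^r$. Then
$$r\ge\sqrt{n/(c+1)}-O(1),\qquad 2^k\ge2m\,\psi(2m).\tag{5.1}$$
We construct a random labeling for which each fixed $\psi$-monotone search function has $T(f,f)\ge m$ with probability at least $1/2$. Averaging over the search function then gives $W\ge m/2$.

For $i=1,\dots,r$, each node of depth $(i-1)k$ *marks* one of its $2^k$ descendants of depth $ik$, uniformly and independently. For a bottom node $Q$, let $\beta_i(Q)$ be $1$ if its ancestor of depth $ik$ is marked, and $0$ otherwise. Define
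$$\lambda(Q)=1+\sum_{i=1}^r\beta_i(Q)2^{r-i}.$$
The largest label is $m$. Take $t=m$ in the definition of $S_j$. We claim that, for each $j\le m$,
$$\Pr(S_j\text{ contains a node with label greater than }j)\le\psi(2m)2^{-k}.\tag{5.2}$$

Write $j-1=\sum_i a_i2^{r-i}$ with $a_i\in\{0,1\}$. Call a node of depth $ik$ *relevant* if its ancestor of depth $lk$ is marked for every $l\le i$ with $a_l=1$. Call a mark at depth $ik$ *hidden* if $a_i=0$ and the mark was placed by a relevant node. A node carrying such a mark is also called hidden.

Every bottom node $Q$ with label greater than $j$ has a hidden ancestor. Indeed, at the first index where $\beta_i(Q)\ne a_i$ we have $a_i=0$ and $\beta_i(Q)=1$, and the ancestor of depth $(i-1)k$ is relevant.

Relevance depends only on the marks at levels with $a_i=1$, and none of these is hidden. Condition on all marks that are not hidden. The hidden marks remain uniformly distributed. Erasing them gives a labeling $\lambda^\circ$ that is fixed by the conditioning.

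We show that the $j$-th probe instances of $\lambda$ and $\lambda^\circ$ give the same observations at every node $P$ that is not a proper descendant of a hidden node. If $P$ has no hidden descendant, the labels below $P$ are the same in both labelings. Otherwise take a hidden descendant of $P$, which is relevant, and continue downward through marked nodes at all remaining levels with $a_i=1$. The bottom node reached has label at least $j$ in both labelings. Thus $g_j(P)=-j$ in both instances. If $P$ is a bottom node, also $f_j(P)=0$ in both.

The two probe runs therefore agree until a hidden node is decomposed. The run for $\lambda^\circ$ is fixed, and each of its first $\lfloor\psi(2m)\rfloor$ decomposed nodes is hidden with probability at most $2^{-k}$. If none is hidden, no node of $S_j$ has a hidden ancestor. This proves (5.2).

By (5.1) and (5.2), with probability at least $1/2$ every node of $S_j$ has label $j$ for all $j\le m$. In that event either $T(f,f)>m$, or Lemma 4.1 applies and gives $T(f,f)\ge m$. □

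We turn to the upper bound. Depth-first search with a fair coin at each node is not sufficient. If $f$ decreases strictly from left to right, the expected number of improvements is multiplied by $3/2$ at each level and equals $(3/2)^n$.

We use instead the random priorities of a nested logit model (McFadden [10]). Their construction from stable variables is standard (see Tawn [13]). Ranking subtrees by an extreme random priority is also the basis of A* sampling [9]. The only fact we quote is that, for $0<a<1$, there is a positive random variable $Z$ with
$$\mathrm E\,e^{-\theta Z}=e^{-\theta^a}\quad\text{for all }\theta\ge0\tag{5.3}$$
(see [4, Section XIII.6]).

**Theorem 5.2.** There is a distribution of the numbers $X_Q$, depending only on $n$, for which the randomized search function $s_h$ on $\mathscr B_n$ is monotone and has
$$W=O\bigl(n^{3/2}(2e)^{\sqrt n}\bigr).$$

**Proof.** Put $\kappa=\sqrt n$, $a=\kappa/(\kappa+1)$, and $p_d=a^{-d}$ for $0\le d\le n$. Then
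$$p_d\le e^{n/\kappa},\qquad \sum_{l=d}^{n}p_d/p_l\le\kappa+1.\tag{5.4}$$
For a nonnegative vector $x$ indexed by the bottom nodes, let $\|x\|_Q=x_Q$ at a bottom node $Q$. For a node $P$ of depth $d$ with sons $P'$ and $P''$, let
$$\|x\|_P=\bigl(\|x\|_{P'}^{p_d}+\|x\|_{P''}^{p_d}\bigr)^{1/p_d}.\tag{5.5}$$

*Construction of the priorities.* Let $\Lambda(P_0)=1$. For each son $P'$ of a node $P$, let $\Lambda(P')=\Lambda(P)^{1/a}Z_{P'}$, where the $Z_{P'}$ are independent and satisfy (5.3). Put
$$X_Q=\bigl(E_Q/\Lambda(Q)\bigr)^{1/p_n},$$
where the $E_Q$ are further independent exponential variables of mean one. Given $\Lambda$, the $X_Q$ are independent and have densities. They are therefore distinct almost surely, and $s_h$ is monotone by Lemma 2.1.

For a node $P$ of depth $d$ we have
$$\Pr\bigl(X_Q>x_Q\text{ for all }Q\text{ below }P\mid\Lambda(P)\bigr)=\exp\bigl(-\Lambda(P)\|x\|_P^{p_d}\bigr).$$
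This is immediate for $d=n$. For $d<n$, the two subtrees of $P$ are independent given $\Lambda(P)$. By induction and (5.3), a son $P'$ contributes the factor
$$\mathrm E\Bigl[\exp\bigl(-\Lambda(P)^{1/a}Z_{P'}\|x\|_{P'}^{p_{d+1}}\bigr)\Bigm|\Lambda(P)\Bigr]=\exp\bigl(-\Lambda(P)\|x\|_{P'}^{p_d}\bigr),$$
and (5.5) completes the induction. At the root we obtain
$$\Pr(X_Q>x_Q\text{ for all }Q)=\exp(-\|x\|_{P_0}).\tag{5.6}$$

*The nodes of one depth.* Fix an exact instance and a depth $d$, and write $p=p_d$. List the nodes of depth $d$ as $P_1,\dots,P_{2^d}$ in nondecreasing order of $f$. Let $Q_i$ be an optimal bottom descendant of $P_i$.

For a nonnegative vector $w$ of length $2^d$, give $P_i$ the value $w_i^{1/p}$ and apply (5.5) upward. Let $\Psi(w)$ be the $p$-th power of the value obtained at the root. In terms of $p$-th powers, the step at depth $l<d$ is
$$(y,y')\mapsto(y^q+y'^q)^{1/q},\qquad q=p_l/p\le1.$$
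This map is concave, nondecreasing and homogeneous of degree one, so $\Psi$ has the same three properties.

Let $\Psi_i$ be the value of $\Psi$ when the first $i$ coordinates are $1$ and the others are $0$. Then $\Psi_1=1$, and by (5.4),
$$\ln\Psi_{2^d}=p\,(\ln2)\sum_{l<d}1/p_l\le(\kappa+1)e^{n/\kappa}.\tag{5.7}$$
If $x$ equals $1$ on all bottom descendants of $P_i$, then $\|x\|_{P_i}^p=\rho$, where
$$\rho=2^{\sum_{l=d}^{n-1}p/p_l},\qquad1\le\rho\le2^{\kappa+1}.$$

Fix $i\ge2$, and put $Y=h(P_i)$ and $Y'=\min_{l<i}X_{Q_l}$. Since $f(Q_l)\le f(P_i)$ for $l<i$, Lemma 2.1 shows that $P_i$ is decomposed only if $Y<Y'$. Let
$$\varphi(\xi)=\Psi(1,\dots,1,\xi,0,\dots,0),$$
with $\xi$ in position $i$. This function is positive and concave for $\xi\ge0$, and smooth for $\xi>0$. By (5.6) and homogeneity, for $y,y'>0$,
$$F(y,y'):=\Pr(Y>y,\ Y'>y')=\exp\Bigl(-y'\,\varphi\bigl(\rho\,(y/y')^p\bigr)^{1/p}\Bigr).$$
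Writing $\mu=\varphi(\rho)^{1/p}$, we get
$$\Pr(Y<Y')=\int_0^\infty-\frac{\partial F}{\partial y}(\tau,\tau)\,d\tau
=\frac{\rho\,\varphi'(\rho)}{\varphi(\rho)}\int_0^\infty\mu e^{-\mu\tau}d\tau
=\rho\,(\ln\varphi)'(\rho).$$
The function $\ln\varphi$ is concave and $\rho\ge1$. Hence
$$\Pr(Y<Y')\le\rho\bigl(\ln\varphi(1)-\ln\varphi(0)\bigr)=\rho\,(\ln\Psi_i-\ln\Psi_{i-1}).$$

These bounds telescope over $i\ge2$. Counting $P_1$ separately and using (5.7), the expected number of decomposed nodes of depth $d$ is at most
$$1+(\kappa+1)\,2^{\kappa+1}e^{n/\kappa}.$$
Summing over the $n+1$ depths with $\kappa=\sqrt n$ proves the theorem. □

The results of Sections 3–5 are collected in Table 1.

**Table 1.** Least worst-case count under exact bounds on $\mathscr B_n$, where $N=2^n$ and $\alpha>1$, $c\ge1$ are fixed.

| Search functions | Guarantee $\psi(x)$ | Lower bound | Upper bound | Theorems |
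|---|---|---|---|---|
| Deterministic | none | $n+1$ | $n+1$ | |
| Deterministic | $x$ | $2N-1$ | $2N-1$ | 3.2 |
| Deterministic | $x+\Delta$, $\Delta\le N$ | $N/(\Delta+1)$ | $O(N\log(\Delta+2)/(\Delta+1))$ | 3.2, 3.3 |
| Deterministic | $\alpha x^c$ | $\Omega(N^{1/(c+1)})$ | $O(nN^{1/(c+1)})$ | 4.3 |
| Randomized | $x$ or $\alpha x^c$ | $2^{\Omega(\sqrt n)}$ | $2^{O(\sqrt n)}$ | 5.1, 5.2 |

## 6. Further Comments

Theorem 5.2 extends to bounds that are not exact. Suppose that each node $P$ has at most $K$ descendants $P'$ with $g(P')<f(P)$. If $s_h$ decomposes $P'$ under $g$ but not under $f$, then some ancestor $P$ is terminated under $f$, and Lemma 2.1 gives
$$g(P')<z(P')\le z(P)\le f(P).$$
At most $T(f,f)+1$ nodes are terminated under $f$. Hence $T(f,g)\le(K+1)(T(f,f)+1)$, and the expected count is at most $(K+1)2^{O(\sqrt n)}$. This counts decompositions only, and not the cost of drawing $h$.

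The comparison instances in our lower bounds have nodes whose bounds equal the optimal value. Such ties cannot be dispensed with, since in their absence best-bound search decomposes exactly the nodes with $g<f(P_0)$. The results show that the exception made for these nodes in [7, Theorem 4.4] cannot be removed, for search that uses its solutions at once, without a superpolynomial loss under exact bounds. They are worst-case results, and they do not exclude search functions that exploit the structure of a particular problem.

The logarithmic factors in Table 1 remain to be determined. So does the coefficient of $\sqrt n$ in the exponent for randomized monotone search, which lies between $1/\sqrt2$ and $\log_2(2e)$. Our lower bounds also do not cover randomized search functions for which only the expected count is monotone.
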